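# Sharp Switching Bounds for Bang–Bang Moment Control in Steep Ballistic Six-Degree-of-Freedom Entry

Claude

*Autonomous unpublished manuscript*

This article determines how much terminal speed is lost when the net moments of a six-degree-of-freedom (6-DoF) entry vehicle must be bang–bang with at most $N$ switches. The setting is the entry problem of Pei, Wan, Dai, and Rea for a lift-free, oblate, axisymmetric vehicle. The vehicle starts in trim at a small angle $\chi_0$ from the vertical over a nonrotating planet, and the heating and load limits are inactive. For every normalized moment bound $\Lambda\ge1$, no optimal control is bang–bang, contrary to a proposition of those authors. For $N$ above a fixed threshold, the least possible loss is of exact order
$$\min\{\Lambda^2N^{-4},\ \Lambda^{-1/2}N^{-3/2}+\chi_0^2N^{-2}\},$$
uniformly in all three parameters. Its worst case over $\Lambda$ is of order $N^{-2}$. The upper bound is attained by spinning the vehicle up and choosing switching times with the Borsuk–Ulam theorem. Both bounds hold for the full nonlinear dynamics.

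## I. INTRODUCTION

In 6-DoF entry trajectory optimization, the controls are moments, which affect the trajectory only through the attitude. Pei, Wan, Dai, and Rea [1] minimize the terminal speed under box bounds on the three net moments. Their Proposition III.1 asserts that every optimal moment component is bang–bang, and their solver accordingly rounds the moments to bang–bang profiles. The argument given is that the Hamiltonian is linear in the moments. This does not exclude singular arcs. We therefore ask how close to optimal a bang–bang profile with $N$ switches can be, whichever algorithm produces it.

Several lines of work bear on this question. Singular arcs of order two and the chattering they cause are classical [2]. Zhu, Trélat, and Cerf [3] found them in coupled attitude and trajectory control of a rocket. Caponigro et al. [4] gave upper bounds on the loss caused by penalizing the total variation of a control. In mixed-integer control, rounding has an error of first order in the grid size [5], and rounding with a limited number of switches is analyzed in [6]. For a double integrator, the theory of perfect splines gives a squared error of exact order $N^{-4}$ [7], so that exponent is not new. Applied to a single attitude axis, it predicts a loss of order $\Lambda^2N^{-4}$, which grows with the moment bound.

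However, a rigid body can also hold its direction by spinning. The response of a spinning-up body to constant body-fixed moments is well understood [8]. Longuski, Kia, and Breckenridge [9] designed a maneuver that nearly cancels the resulting angular momentum bias. The idea of spin stabilization, and the complex notation used below, come from this literature. To our knowledge, the optimal tradeoff between spinning and switching has not been determined.

For the steep ballistic entry problems specified in Section III, this article makes three contributions:

1) a counterexample to the bang–bang proposition of [1];
2) a lower bound on the loss of every $N$-switch bang–bang control, uniform in the moment bound and the entry angle, with three distinct regimes;
3) a construction that attains this bound in all three regimes, and a proof that fast rolling is necessary to beat the single-axis rate.

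Section II fixes notation, and Section III states the problem and the results. Section IV converts the entry problem into a pointing problem. Sections V and VI establish the upper and lower bounds, and Section VII concludes. The longer auxiliary proofs are in the appendices.

## II. PRELIMINARY AND NOTATIONS

### A. Notations

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. A vector $(x_1,x_2,x_3)$ is also written $(x_1,x_2+ix_3)$, so that $e_1\times(0,z)=(0,iz)$. The length of an interval $I$ is $|I|$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed data listed in Section III-B, but never on $N$, $\Lambda$, $\chi_0$, or the control. We write $x\asymp y$ when $cy\le x\le Cy$.

### B. Two Topological Facts

The Borsuk–Ulam theorem [10] states that every continuous odd map $S^4\to\mathbb R^4$ has a zero.

Next, let $\Phi_0$ be a homeomorphism from a compact set onto the closed ball of radius $\varrho$ about $0\in\mathbb R^4$. Then every continuous $\Phi$ with $|\Phi-\Phi_0|\le\varrho$ has a zero. This is Brouwer's fixed point theorem applied to $z\mapsto z-\Phi(\Phi_0^{-1}z)$.

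## III. PROBLEM FORMULATION

### A. Dynamics of the Entry Vehicle

We take problem (33) of [1] with zero lift, zero side force, and a nonrotating planet. Rotation matrices replace dual quaternions, which does not change the motion. The translation is planar and obeys
$$\dot r=-V\cos\chi,\qquad \dot V=g\cos\chi-kC_DV^2,\qquad \dot\chi=\Big(\frac Vr-\frac gV\Big)\sin\chi. \tag{1}$$
Here $\chi$ is the angle between the velocity and the downward vertical, and $g(r)$ is the gravitational acceleration. The function $k(r)$ is the density times the reference area divided by twice the mass. Both $g$ and $k$ are smooth and positive.

The attitude $R\in SO(3)$ obeys
$$\dot R=R\omega^\times,\qquad J\dot\omega+\omega\times J\omega=M,\qquad J=\operatorname{diag}(J_1,J_2,J_2). \tag{2}$$
We assume $1<\lambda:=J_1/J_2<2$. The vehicle in [1] has $\lambda\approx1.10$.

The nose direction is $b=Re_1$. If $\hat v$ is the unit velocity vector, the angles of attack and sideslip are defined by $R^T\hat v=(\cos\alpha\cos\beta,\sin\beta,-\sin\alpha\cos\beta)$. The drag coefficient is
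$$C_D=c_0-c_\alpha\sin^2\alpha-c_\beta\sin^2\beta,\qquad c_\alpha>0,\quad c_\beta\ge0,\quad c_0>c_\alpha+c_\beta. \tag{3}$$
The case $c_\beta=0$ is the drag law (12) of [1] without its linear term.

### B. Constraints and Initial State

The objective is to minimize $V(t_f)$, where $t_f$ is the time at which $r$ reaches $r_f\in(0,r_0)$. The constraints are
$$|M_x|,|M_y|,|M_z|\le\bar M,\qquad |\alpha|,|\beta|\le20^\circ. \tag{4}$$
The heating and load limits are taken large enough to be inactive. The initial translational state is $(r_0,V_0,\chi_0)$. The fixed data are $g,k,c_0,c_\alpha,c_\beta,r_0,r_f,V_0$, and $\lambda$.

The *reference trajectory* is the solution of (1) with $C_D\equiv c_0$. Denote its flight time by $t_*$, its terminal speed by $V_*$, and its unit velocity vector by $f(t)$. The vehicle starts in trim: at $t=0$ we have $b=f$ and $R\omega=f\times\dot f$, and the pitch axis is normal to the flight plane. The normalized moment bound is
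$$\Lambda=\bar Mt_*^2/J_2 .$$

### C. Main Results

A moment component is *bang–bang* if it takes only the values $\pm\bar M$. Let $V_N$ be the infimum of $V(t_f)$ over feasible controls whose three components are bang–bang with at most $N$ sign changes in total.

**THEOREM III.1** In the setting above, there are $\chi_{\max}>0$ and $N_0$ such that, for all $\chi_0\in[0,\chi_{\max}]$, $\Lambda\ge1$, and $N\ge N_0$, the optimal terminal speed is $V_*$ and
$$V_N-V_*\asymp\min\Big\{\frac{\Lambda^2}{N^4},\ \frac1{\Lambda^{1/2}N^{3/2}}+\frac{\chi_0^2}{N^2}\Big\}. \tag{5}$$
In particular, $\sup_{\Lambda\ge1}(V_N-V_*)\asymp N^{-2}$.

**PROPOSITION III.2** Let $\chi_0\in[0,\chi_{\max}]$ and $\Lambda\ge1$.

1) Every optimal control has $|M_y|\le0.8\bar M$ almost everywhere on an initial time interval.
2) Suppose a feasible control has $M_y$ bang–bang with at most $N\ge1$ switches, arbitrary $M_x,M_z$, and roll rate at most $\bar\omega$ in magnitude. Then
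$$V(t_f)-V_*\ge c\,\Lambda^2\big(N+\sqrt\Lambda+\bar\omega t_*\big)^{-4}.$$

Both statements are proved in Section VI-C. Table I lists the regimes of (5).

TABLE I. Regimes of the Terminal Speed Loss

| Moment bound | Order of the loss | Main source of the loss |
|---|---|---|
| $1\le\Lambda\le N$ | $\Lambda^2N^{-4}$ | oscillation between switches |
| $N\le\Lambda\le N\chi_0^{-4}$ | $\Lambda^{-1/2}N^{-3/2}$ | the initial spin-up |
| $\Lambda\ge N\chi_0^{-4}$ | $\chi_0^2N^{-2}$ | turning a spinning vehicle |

For example, take $\chi_0=0$ and $\Lambda=N^2$. A vehicle that does not roll loses at least a fixed amount of speed, however large $N$ is. The best bang–bang control loses only order $N^{-5/2}$.

## IV. PROBLEM CONVERSION INTO A POINTING PROBLEM

### A. Terminal Speed and Drag Deficit

Put $D=c_0-C_D$ and $\mathcal D=\int_0^{t_f}D\,dt$.

**LEMMA IV.1** If $\chi_{\max}$ is small, every measurable history $0\le D\le c_\alpha+c_\beta$ satisfies
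$$V(t_f)-V_*\asymp\mathcal D,\qquad 0\le t_*-t_f\le C\mathcal D,\qquad |\hat v(t)-f(t)|\le C\int_0^tD\quad(t\le t_f).$$
Moreover, $t_*\asymp1$, and $f$ rotates in a fixed plane at a rate $\asymp\chi_0$ whose derivative is $O(\chi_0)$.

**PROOF** See Appendix A.

### B. Pointing Problem

From here through Section VI-B, time is measured in units of $\sqrt{J_2/\bar M}$, and primes denote derivatives in this time. The reference flight then lasts $\sqrt\Lambda$. Write
$$\omega=(p,w),\qquad u=M/\bar M=(u_1,u_\perp),\qquad \bar J=J/J_2,\qquad \kappa=\lambda-1\in(0,1).$$
Euler's equations become
$$\lambda p'=u_1,\qquad w'=i\kappa pw+u_\perp,\qquad |u_j|\le1. \tag{6}$$

**Assumption IV.2** The horizon satisfies $T\ge1/2$. The target $f:[0,T]\to S^2$ is a $C^2$ curve with $|f'|\le\varepsilon/T$ and $|f''|\le\varepsilon/T^2$, where $0\le\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is a small constant. Initially, $b=f$ and $R\omega=f\times f'$.

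One part of the lower bound also uses the turning condition
$$|f(t)-f(s)|\ge c_f\,\varepsilon|t-s|/T\quad\text{for all }s,t, \tag{7}$$
where $c_f>0$ is a constant. By Lemma IV.1, the reference direction satisfies Assumption IV.2 and (7) with $\varepsilon=C\chi_0$, both for $T=\sqrt\Lambda$ and for $T=\sqrt\Lambda/2$. We will show that the least integrated squared pointing error is of order
$$\Psi=\min\{T^5N^{-4},\ N^{-3/2}+T\varepsilon^2N^{-2}\}.$$

Define the target in body axes and the relative angular velocity by
$$n=R^Tf=(n_1,\xi),\qquad \tilde\omega=(\tilde p,\tilde w)=\omega-\varpi,\qquad \varpi=R^T(f\times f').$$
Then $|\varpi|\le\varepsilon/T$, $\tilde\omega(0)=0$, and $n'=n\times\tilde\omega$. In components,
$$\lambda\tilde p'=U_1,\qquad \tilde w'=i\kappa\tilde p\tilde w+U_\perp,\qquad \xi'=-i\tilde p\xi+in_1\tilde w, \tag{8}$$
where $U=u+d$ and $d=\tilde\omega\times\bar J\tilde\omega-\omega\times\bar J\omega-\bar J\varpi'$.

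Equation (6) gives $|\omega|\le CT$. Also, $\varpi'=-\omega\times\varpi+R^T(f\times f'')$. Hence $|d|\le C\varepsilon$ for every control. We take $\varepsilon_0\le1/2$ so small that $|d|\le0.1$. For a constant target, $\tilde\omega=\omega$ and $d=0$.

## V. TWO-STAGE BANG–BANG CONSTRUCTION

### A. Elementary Maneuvers

The first lemma quantifies gyroscopic stiffness. It is used in both the upper and the lower bound.

**LEMMA V.1** Let $u$ be constant and $|p|\ge\mu>0$ on $[s,t]$. Put $q=|w|/|p|+p^{-2}$. Then
$$\big||w(t)|-|w(s)|\big|\le\frac C\mu,\qquad |b(t)-b(s)|\le C\Big(q(s)+q(t)+\int_s^t\frac q{|p|}\Big). \tag{9}$$

**PROOF** Let $\theta'=p$. Then $(e^{-i\kappa\theta}w)'=e^{-i\kappa\theta}u_\perp$. Since $p$ is monotone, integration by parts gives $|\int_s^te^{-i\kappa\theta}|\le2/(\kappa\mu)$. This proves the first bound.

For the second, set $a=(0,-iu_\perp/p)$ and $A=R(\bar J\omega-a)/(\lambda p)$. Then $A-b=O(q)$. We have $(R\bar J\omega)'=Ru$ and
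$$(Ra)'=R(a'+\omega\times a)=R(0,u_\perp)+O(q).$$
Thus $(\lambda pA)'=u_1b+O(q)$. Since $\lambda p'=u_1$, it follows that $\lambda pA'=u_1(b-A)+O(q)=O(q)$. Integrating $A'$ completes the proof. ∎

The next lemma holds the nose near a fixed direction for an arbitrarily long time with a bounded number of switches. Its parametrization of the switching times is taken from Pinkus's proof [11] of the Hobby–Rice theorem [12].

**LEMMA V.2 (Holding)** There is a constant $P_0$ with the following property. On an interval $I$, let the target $f$ and $u_1=\pm1$ be constant, and let $p\ge P_0$. Suppose $w=0$ and $b=f$ at the start of $I$. Then there is $\sigma:I\to\{\pm1\}$ with at most four switches such that $u_2=u_3=\sigma$ gives $w=0$ and $b=f$ at the end of $I$, and
$$|b(t)-f|\le C/p(t)^2\quad\text{on }I.$$

**PROOF** For $z\in S^4$, split $I$ into five consecutive pieces of lengths $z_j^2|I|$. Put $\sigma_z=\operatorname{sign}z_j$ on the $j$th piece. The map $z\mapsto\sigma_z$ is odd and continuous into $L^1(I)$.

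The equations and the initial state are invariant under $(u_\perp,w,\xi)\mapsto-(u_\perp,w,\xi)$, with $p$ and $n_1$ unchanged. So the final value of $(w,\xi)\in\mathbb R^4$ is a continuous odd function of $z$. By the Borsuk–Ulam theorem, it vanishes for some $z$. For this $z$, the final state has $w=0$ and $b=\pm f$.

Let $t_+$ be the endpoint of $I$ with the larger $p$. Then $w(t_+)=0$, and $p\ge p(t)$ between $t$ and $t_+$. Apply (9) on the at most five pieces between these times. The first bound gives $|w(t)|\le C/p(t)$, so $q\le C/p^2$ on $I$. Since $|p'|=1/\lambda$, the second gives $|b(t)-b(t_+)|\le C/p(t)^2$.

For large $P_0$, the two endpoint values of $b$ are therefore less than $2$ apart. Hence both equal $f$. ∎

**LEMMA V.3 (Steering)** There is a constant $\delta\in(0,1)$ with the following property. Let $|I|=h\le\delta$, and let $u_1$ be prescribed on $I$. Suppose that $|d|\le\delta$ and $|\tilde p|\le\delta/h$ on $I$ for all choices of $u_\perp$. Suppose also that $n_1>0$, $|\tilde w|\le\delta h$, and $|\xi|\le\delta h^2$ at the start of $I$. Then there are bang–bang $u_2,u_3$, with two switches each, that give $\tilde w=0$ and $b=f$ at the end of $I$, and $|b-f|\le Ch^2$ on $I$.

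**PROOF** See Appendix B.

### B. Framework and Error Analysis

Switching at intervals $h$ leaves an error of order $h^2$, whereas holding at roll rate $p$ leaves an error of order $p^{-2}$. The construction switches rapidly until $p\asymp\sqrt N$. It then relies on the spin and corrects the direction only occasionally.

We may assume $\varepsilon>0$, since a constant target satisfies Assumption IV.2 with arbitrarily small positive $\varepsilon$. Set $\gamma=\sqrt{\delta/136}$ and
$$m=\lfloor N/34\rfloor,\quad t_0=\min\{T,\gamma\sqrt N\},\quad t_j=t_0+\frac{jT}m,\quad h=\sqrt{\frac\varepsilon{\delta m}},\quad P=\frac\delta{2h}.$$

**Algorithm 1: Bang–bang pointing with $N$ switches.**

*First stage.* Put $u_1=1$ on $[0,t_0]$. Split this interval into $m$ equal cells. On each cell, apply Lemma V.3 with the moving target $f$.

*Second stage.* For each $j\ge0$ with $t_j<T$, use the constant target $f(t_j)$ on $[t_j,t_{j+1}]$ as follows.

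1) Put $u_1=1$. If this would give $p(t_{j+1})>P$, change to $u_1=-1$ at the time that makes $p(t_{j+1})=P$.
2) Apply Lemma V.3 on $[t_j,t_j+h]$.
3) Apply Lemma V.2 on each of the one or two remaining intervals on which $u_1$ is constant.

Finally, restrict the control to $[0,T]$.

**THEOREM V.4** Let Assumption IV.2 hold, and let $N\ge N_0$. Algorithm 1 yields a bang–bang control with at most $N$ switches such that
$$\sup_{[0,T]}|b-f|\le C/N,\qquad \int_0^T|b-f|^2\le C\Psi .$$

**PROOF** For $N\ge N_0$ we have $m\ge N/68$. The first-stage cells have length $h_0=t_0/m$. The choice of $\gamma$ gives $h_0t_0\le\delta/2$, and $h_0\le\delta/2$ if $N_0$ is large. Also, $|\tilde p|\le t_0+1$, and $|d|\le\delta$ if $\varepsilon_0$ is small. So Lemma V.3 applies on each cell and gives
$$|b-f|\le Ch_0^2\le C/N,\qquad \int_0^{t_0}|b-f|^2\le Ct_0^5N^{-4}.$$
If $t_0=T$, then $T^5N^{-4}\le N^{-3/2}$, and the error bounds follow.

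Now let $t_0=\gamma\sqrt N<T$. Then
$$\frac h{T/m}=\frac{\varepsilon/T}{\delta h}=\frac{\sqrt{\varepsilon m/\delta}}T\le C\sqrt\varepsilon,\qquad \frac{t_0}P\le C\sqrt\varepsilon .$$
For small $\varepsilon_0$ and large $N_0$, it follows that
$$h\le\min\{\delta,T/(2m)\},\qquad \varepsilon/T\le\delta h,\qquad \max\{1,P_0\}\le t_0/\lambda\le P.$$
Step 1 maintains $p(t_j)\le P$ and $p(t)\ge\min\{t/\lambda,P\}\ge P_0$. Any roll reversal occurs in the second half of its cell.

During step 2 we have $p\le2P=\delta/h$. At its start, $|w|\le\varepsilon/T$ and $b=f(t_0)$ if $j=0$. If $j\ge1$, then $w=0$ and $|b-f(t_j)|\le\varepsilon/m=\delta h^2$. Hence both lemmas apply, and
$$|b(t)-f(t)|\le C(h^2+p^{-2})+\varepsilon/m\le C(t^{-2}+\varepsilon/N)\qquad(t\ge t_0).$$
This is at most $C/N$. The squared error over both stages integrates to at most $C(N^{-3/2}+T\varepsilon^2N^{-2})$. Since $T>\gamma\sqrt N$, that quantity is also at most $CT^5N^{-4}$.

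It remains to count switches, including those at junctions. A first-stage cell uses at most $6$. A second-stage cell uses at most $2+4+4+3=13$ in each of $u_2,u_3$, and $2$ in $u_1$. The total is at most $34m\le N$. ∎

## VI. LOWER BOUND FOR ALL BANG–BANG CONTROLS

### A. Local Estimates

When $c_\beta=0$, the drag depends on only one component of the pointing error. We therefore bound that component alone. Put $X=n_2/n_1$ and $Y=n_3/n_1$.

**Assumption VI.1** On $[0,T]$, $n_1>0$ and $|X|,|Y|\le0.4$.

Define $\eta=\tilde\omega_2-X\tilde p$ and $S=\tilde p\,\tilde\omega_3$. Direct differentiation gives
$$X'=-(1+X^2)\tilde\omega_3+Y(\tilde p+X\tilde\omega_2), \tag{10}$$
$$Y'=\eta-Y(X\tilde\omega_3-Y\tilde\omega_2),\qquad \eta'=F-Y\tilde p(\tilde p+X\tilde\omega_2), \tag{11}$$
where
$$F=U_2-XU_1/\lambda+(2-\lambda+X^2)S .$$
The difficulty is that the gyroscopic term in $F$ can cancel the pitch moment. Call an interval *calm* if $|S|\le1/5$ on it. On a calm interval,
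$$|F-u_2|\le0.1+0.44+0.232<0.8. \tag{12}$$
By (8), $|\tilde p|\le1.1t$ and $|\tilde w|\le1.1\sqrt2\,t$. Thus $[0,1/3]$ is calm.

For an interval $I$, let $y_I$ be the mean of $|Y|$ over $I$. Let $\langle\cdot\rangle_I$ be the average with the weight $30s^2(1-s)^2$, $s\in[0,1]$, rescaled to $I$. Put $K_0=3\pi/\kappa$.

**LEMMA VI.2** Let Assumptions IV.2 and VI.1 hold, and let $\mu\ge1$.

1) If $|I|\ge1/(10\mu)$ and $|\tilde p|\le\mu$ on $I$, then $|\tilde w|\le46\mu$ on $I$.
2) If $|\tilde\omega|\le\Omega$ on $I$, then
$$|\langle\eta\rangle_I|\le C(|I|^{-1}+\Omega)y_I,\qquad |\langle F\rangle_I|\le C(|I|^{-1}+\Omega)^2y_I.$$
3) If $|I|=K_0/\mu$ and $\mu\le|\tilde p|\le2\mu$ on $I$, then
$$|\tilde w|/\mu+|X|+|Y|\le C(\mu^{-2}+y_I)\quad\text{on }I.$$

**PROOF** See Appendix C.

These estimates show that, unless $Y$ is already large, calm intervals fill a fixed fraction of the time. This leads to the following bound.

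**LEMMA VI.3** Let Assumptions IV.2 and VI.1 hold. Let $u_2$ be bang–bang with at most $N\ge1$ switches, and let $u_1,u_3$ be arbitrary. Suppose $0<T'\le T$, $P\ge1$, and $|\tilde p|\le P$ on a subset of $[0,T']$ of measure at least $T'/4$. Then
$$\int_0^{T'}Y^2\ge cT'(P+N/T')^{-4}.$$

**PROOF** See Appendix D.

### B. Lower Bound on the Pointing Error

**THEOREM VI.4** Let Assumptions IV.2 and VI.1 and condition (7) hold. Every bang–bang control with at most $N\ge1$ switches satisfies $\int_0^TY^2\ge c\Psi$.

**PROOF** Apply Lemma VI.3 with $T'=\min\{T,\sqrt N\}$ and $P=\max\{1,1.1T'\}\le1.1N/T'$. This gives
$$\int_0^TY^2\ge c\min\{T^5N^{-4},N^{-3/2}\}.$$
It remains to prove $\int_0^TY^2\ge cT\vartheta^2$ when $N<T^2$ and $\vartheta:=\varepsilon/N>0$.

Now take $P=H\vartheta^{-1/2}\ge H\sqrt N$, with a large constant $H$ chosen below. If the set $\{|\tilde p|\le P\}$ has measure at least $T/4$, Lemma VI.3 gives the claim, because $N/T\le P$.

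Otherwise, split $[0,T]$ into $4N$ cells of length $\Delta=T/(4N)$. Fewer than $N$ cells lie in that set, and at most $N$ have an interior switch. So at least $2N$ cells have constant $u$ and contain a point with $|\tilde p|>P$. We show that the nose cannot follow the target on such a cell.

On the cell, $p$ is affine with slope $\pm1/\lambda$. Its largest modulus $p_m$ is attained at an endpoint, and $p_m\ge\max\{P-1,\Delta/(2\lambda)\}$. Let $B$ be the eighth of the cell adjacent to that endpoint, and let $\mu=2p_m/3$. On $B$ we have $3p_m/4\le|p|\le p_m$. For large $H$, it follows that
$$\mu\le|p|,|\tilde p|\le2\mu\ \text{ on }B,\qquad \mu\ge P/2,\qquad |B|\le\mu,\qquad \mu|B|\ge H/64\ge3K_0 .$$

The first and last thirds of $B$ each contain an interval $I$ of length $K_0/\mu$ with $y_I\le6y_B$. Choose points $s_1,s_2$ in these two intervals. By Lemma VI.2(3), at both points,
$$|\tilde w|/\mu+|b-f|\le C(\mu^{-2}+y_B).$$
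Since $|w-\tilde w|\le\varepsilon/T$, the first bound in (9) gives
$$q\le C\big(\mu^{-2}+y_B+\varepsilon/(T\mu)\big)\quad\text{on all of }B.$$
Because $|B|\le\mu$, the second bound in (9) gives the same estimate for $|b(s_1)-b(s_2)|$. Combining this with (7), we obtain
$$\frac{c_f\vartheta}{96}\le|f(s_1)-f(s_2)|\le C\Big(y_B+\frac1{\mu^2}+\frac\varepsilon{T\mu}\Big)\le C\Big(y_B+\frac{4\vartheta}{H^2}+\frac{2\vartheta}H\Big).$$
Here $C$ does not depend on $H$. For large $H$, we conclude that $y_B\ge c\vartheta$. The intervals $B$ have total length at least $T/16$, so the Cauchy–Schwarz inequality finishes the proof. ∎

### C. Proofs of the Main Results

**PROOF OF THEOREM III.1** By Lemma IV.1, no control gives a terminal speed below $V_*$. The pure pitch motion with $b=f$ has $\alpha=\beta=0$ and needs only $|M_y|\le C\chi_0\bar M/\Lambda$. It is feasible for small $\chi_{\max}$ and attains $V_*$.

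For the upper bound, use Theorem V.4 with $T=\sqrt\Lambda$. This control covers the whole flight, because $t_f\le t_*$. While $x=|b-\hat v|$ is small, $D\le Cx^2$. Lemma IV.1 then gives, in physical time,
$$x(t)\le C/N+C\int_0^tx^2 .$$
For $N\ge N_0$, a continuity argument yields $x\le2C/N$ throughout. Hence (4) holds and $\mathcal D=O(N^{-2})$. Furthermore,
$$\mathcal D\le C\int_0^{t_*}|b-f|^2dt+C\mathcal D^2 .$$
Absorbing the last term and rescaling time gives $\mathcal D\le C\Psi/T$. The quantity $\Psi/T$ is comparable to the right side of (5).

For the lower bound, note that the right side of (5) is at most $2N^{-2}$. We may therefore assume that $\mathcal D$ is below a small constant. Then $t_f\ge t_*/2$ and $|n-R^T\hat v|\le C\mathcal D$. Since $\tan20^\circ/\cos20^\circ<0.39$, the constraints (4) imply Assumption VI.1 with $T=\sqrt\Lambda/2$. Also, $Y^2\le C(D+\mathcal D^2)$ because $c_\alpha>0$. In scaled time, this gives
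$$\frac1T\int_0^TY^2\le C\mathcal D. \tag{13}$$
Theorem VI.4 and Lemma IV.1 now prove (5). Taking $\Lambda=N$ gives the last assertion. ∎

**PROOF OF PROPOSITION III.2** An optimal control has $D\equiv0$. Hence $\hat v=f$ and $Y\equiv0$. By (11), $\eta\equiv0$ and $F=0$ almost everywhere. Then (12) gives $|u_2|<0.8$ almost everywhere on $[0,1/3]$.

For the second statement, the claimed bound is at most a constant, so we may again assume that $\mathcal D$ is small. Combine (13) with Lemma VI.3, taking $T'=\sqrt\Lambda/2$ and $P=1+\bar\omega t_*/\sqrt\Lambda$. ∎

## VII. CONCLUSION

For steep, lift-free, initially trimmed entry of an oblate axisymmetric vehicle, the optimal net moments are not bang–bang. Formula (5) gives the exact order of the loss caused by insisting on bang–bang moments. No solver that returns a feasible $N$-switch profile can improve on it. Once the moment bound exceeds the switch budget, spin reverses the growth of the loss, and the worst case is of order $N^{-2}$.

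The construction uses high roll rates, which the model of [1] permits. Proposition III.2 bounds from below the cost of limiting them. The constants have not been optimized. The shallow lifting scenario simulated in [1] lies outside our assumptions, and its optimal control may still be bang–bang.

## APPENDIX A: PROOF OF LEMMA IV.1

Use the depth $s=r_0-r$ as the independent variable, and put $E=V^2/2$. By (1),
$$\frac{dE}{ds}=g-2kC_DE\sec\chi,\qquad \sin\chi=\frac{r_0}r\sin\chi_0\,\exp\Big(-\int_0^s\frac g{2E}\Big).$$
For small $\chi_{\max}$, the second relation keeps $\chi\le\pi/3$. The first then keeps $E$ between positive constants. Hence $\sin\chi\asymp\chi_0$, $ds/dt\asymp1$, and $t_*\asymp1$.

The velocity direction turns at the rate $g\sin\chi/V$. Together with (1), this proves the statement about $f$.

Mark reference quantities by $\circ$. At equal depth, put $Z=E-E^\circ$ and $G=\sec\chi-\sec\chi^\circ$. Then $|G(s)|\le C\chi_0^2\int_0^s|Z|$, and
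$$\frac{dZ}{ds}=-2kc_0Z\sec\chi+2kED\sec\chi-2kc_0E^\circ G .$$
Gronwall's inequality gives $|Z(s)|\le C\int_0^sD$. In the variation of constants formula, the term containing $D$ contributes an amount $\asymp\int_0^sD$. The term containing $G$ contributes $O(\chi_0^2\int_0^sD)$. So $Z(s)\asymp\int_0^sD$ for small $\chi_{\max}$, which proves the first estimate.

Next,
$$t_*-t_f=\int_0^{r_0-r_f}\Big[\Big(\frac1{V^\circ}-\frac1V\Big)\sec\chi-\frac G{V^\circ}\Big]ds .$$
The first term contributes $\asymp\int Z$, and the second contributes $O(\chi_0^2\int Z)$. This proves the second estimate.

Finally, the Cartesian equations of motion for the two trajectories differ by a forcing term of size $O(D)$. Both trajectories remain in a fixed compact set on which $r,V\ge c$. Gronwall's inequality in time gives the third estimate. ∎

## APPENDIX B: PROOF OF LEMMA V.3

By (8), for small $\delta$ every choice of $u_\perp$ gives $|\tilde w|\le3h$ and $|\xi|\le4h^2$. Thus $n_1$ stays positive, $1-n_1\le16h^4$, and $|b-f|\le Ch^2$.

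Rescale $I$ to $s\in[0,1]$, and put $W=\tilde w/h$ and $\Xi=\xi/(ih^2)$. Then
$$dW/ds=u_\perp+O(\delta),\qquad d\Xi/ds=W+O(\delta),$$
with initial values $O(\delta)$. Therefore,
$$(W(1),\Xi(1))=\Big(\int_0^1u_\perp\,ds,\ \int_0^1(1-s)u_\perp\,ds\Big)+O(\delta).$$

Let a real control component equal $-1$ on an interval of length $\ell$ and center $z$, and $+1$ elsewhere. Its two integrals are $1-2\ell$ and $\frac12-2\ell(1-z)$. They vanish at $\ell=z=1/2$, where their Jacobian determinant is $-2$.

Parametrize $u_2$ and $u_3$ independently in this way. The leading term then maps a fixed compact neighborhood homeomorphically onto a ball about $0\in\mathbb R^4$. For small $\delta$, the second fact of Section II-B gives parameters with $W(1)=\Xi(1)=0$. ∎

## APPENDIX C: PROOF OF LEMMA VI.2

Tildes are omitted in this appendix and the next. With $\theta'=p$ and $\zeta=X+iY$, equations (8), (10), and (11) give
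$$\big|w(s)-e^{i\kappa(\theta(s)-\theta(t))}w(t)\big|\le2|s-t|, \tag{14}$$
$$\zeta'=iw-ip\zeta-\zeta(X\omega_3-Y\omega_2),\qquad |\zeta|^2\le1/3. \tag{15}$$

*Part 1.* Fix $t\in I$ and a subinterval of length $1/(10\mu)$ containing $t$. On it, (14) gives $|w-w(t)|\le|w(t)|/10+1$. Then (15) gives $|\zeta'-iw(t)|\le|w(t)|/2+3\mu$. Since $\zeta$ changes by at most $2$, integration yields $|w(t)|/2\le23\mu$.

*Part 2.* By (11), $Y'=\eta+O(\Omega|Y|)$ and $\eta'=F+O(\Omega^2|Y|)$. The normalized weight and its first derivative vanish at the ends of $I$, and its $j$th derivative is $O(|I|^{-1-j})$. One integration by parts gives the first estimate, and two give the second.

*Part 3.* By Part 1, $|\omega|\le C\mu$ on $I$. Put $\nu=\mu^{-2}+y_I$, and fix $t\in I$.

The phase $\kappa\theta$ is monotone on $I$ and sweeps at least $3\pi$, at a rate of at most $2\kappa\mu$. It therefore covers an arc of length $2\pi/3$ on which the rotating term in (14) has imaginary part at least $|w(t)|/2$. So there is $I'\subset I$ with $|I'|\ge1/\mu$ on which
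$$\omega_3\ge|w(t)|/2-2K_0/\mu .$$
Part 2 on $I'$ gives $|\langle(2-\lambda+X^2)p\,\omega_3\rangle_{I'}|\le C\mu^2\nu$. Since $\lambda<2$ and $p$ has constant sign, it follows that $|w(t)|\le C\mu\nu$.

Part 2 on $I$ now gives $|\langle Xp\rangle_I|\le C\mu\nu$. Hence $|X|\le C\nu$ at some point of $I$. Integrating (10) extends this bound to all of $I$. At a point where $|Y|\le y_I$, we then have $|\zeta|\le C\nu$. By (15), $|\zeta|$ changes at a rate of at most $2|w|$. So $|\zeta|\le C\nu$ throughout $I$. ∎

## APPENDIX D: PROOF OF LEMMA VI.3

*Step 1: Counting.* It suffices to find nonoverlapping calm intervals in $[0,T']$ with three properties:

- their total length is at least $cT'$;
- each has length at least $c\min\{1/P,T'\}$;
- $|\omega|\le CP$ on them.

Indeed, put $h=c'/(P+N/T')$ with $c'$ small. The calm intervals contain at least $cT'/(2h)$ nonoverlapping cells of length $h$. At most $N\le c'T'/h$ cells have an interior pitch switch, so at least $cT'/(4h)$ have none.

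On each of these cells, (12) gives $|\langle F\rangle_I|\ge1/5$. Lemma VI.2(2) then gives $y_I\ge ch^2$. Summing over the cells yields $\int_0^{T'}Y^2\ge cT'h^4$, as required.

*Step 2: Windows.* Let $K$ be a large integer multiple of $K_0$, and let $L\ge2$ be large in terms of $K$. We use two kinds of intervals $W$, each with a scale $\mu$:

- a *fast window* has $\mu\ge K$, length $K/\mu$, and $\mu\le|p|\le2\mu$;
- a *slow window* has $\mu=1$, length $L$, and $|p|\le K+2$.

Call a window *quiet* if $\int_W|Y|\le\mu^{-3}$. We claim that every quiet window contains a calm interval of length at least $c|W|$. The proof uses
$$S'=p'\omega_3+pU_3+\kappa p^2\omega_2 \tag{16}$$
and the following consequence of dividing (10) by $1+X^2$:
$$\Big|\int_W\omega_3\Big|\le2\sup_W|X|+2\sup_W|\omega|\int_W|Y|. \tag{17}$$

Split a quiet fast window into intervals of length $K_0/\mu$. Lemma VI.2(3) gives $|w|\le C/\mu$ and $|X|\le C/\mu^2$ on $W$, with $C$ independent of $K$. By (17), $|\int_W\omega_3|\le C/\mu^2$. So some point of $W$ has $|S|\le C/K$, which is at most $1/10$ for large $K$. By (16), $|S'|\le C\mu$, and the claim follows.

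On a quiet slow window, Lemma VI.2(1) gives $|\omega|\le CK$. By (17), some point has $|S|\le CK^2/L$, which is at most $1/10$ for large $L$. By (16), $|S'|\le CK^3$, and the claim follows again. The constants $K$ and $L$ are now fixed.

*Step 3: Covering.* If $T'<8L$, the calm interval $[0,\min\{T',1/3\}]$ meets the requirements of Step 1.

Otherwise, cut $[0,T']$ into blocks of length $L$ and discard the remainder. Keep the blocks that meet $\{|p|\le P\}$. Their total length is at least $T'/4-L\ge T'/8$. On them $|p|\le P+2L$, so $|\omega|\le CP$ by Lemma VI.2(1).

If a kept block is not a slow window, it contains a point with $|p|>K+2$. Since $|p'|\le1.1$, it then contains a unit interval on which $\mu\le|p|\le2\mu$, where $\mu=\min|p|\ge K$. At least half of this unit interval can be tiled by fast windows. We thus obtain nonoverlapping windows of total length at least $cT'$, all with $\mu\le CP$.

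If quiet windows make up at least half of this length, Steps 1 and 2 finish the proof. Otherwise, each nonquiet window satisfies
$$\int_WY^2\ge\mu^{-6}/|W|\ge cP^{-4}|W|$$
by the Cauchy–Schwarz inequality. Summing gives $\int_0^{T'}Y^2\ge cT'P^{-4}$, which implies the stated bound. ∎
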